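# Lower Semicontinuity of Efficient Point Multifunctions without Strict Efficiency: The Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chuong, Yao and Yen, following Bednarczuk, derived the lower semicontinuity of efficient point multifunctions from the density of strictly efficient points. For convex problems in normed spaces we replace this density by a topological condition called *unavoidability*. No domination property is assumed, but the objectives must be continuous, the constraint sets boundedly weakly compact, and the ordering cone must admit a strictly positive functional. If the decision space is infinite-dimensional and both the constraint set and the objective are perturbed, the condition is also necessary. For bounded closed convex sets in a separable uniformly convex Banach space, it is strictly weaker than the density condition exactly when the cone is not normal. Every such cone admits a set that satisfies the new condition and has no strictly efficient point.

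**Key words:** *efficient point multifunction, efficient solution map, lower semicontinuity, strictly efficient point, normal cone, covering dimension*

**Mathematics Subject Classification:** *49K40, 46N10, 90C29, 90C31*

## 1 Introduction

We ask which efficient solutions of a convex vector optimization problem survive small convex perturbations of the data.

Throughout, $X,Y$ are real normed spaces, $P$ is a topological space, and $K\ne\{0\}$ is a pointed closed convex cone in $Y$. We write $y\le y'$ if $y'-y\in K$. Given nonempty sets $C(p)\subset X$ and maps $f_p:C(p)\to Y$, consider the problems

$$\min{}_K\{f_p(x)\mid x\in C(p)\},\qquad p\in P.\tag{1.1}$$

**Definition 1.1.** The set of *efficient points* of $A\subset Y$ is $E(A|K)=\{y\in A\mid A\cap(y-K)=\{y\}\}$. The *efficient solution map* of (1.1) is
$$\mathcal S(p)=\{x\in C(p)\mid f_p(x)\in E(f_p(C(p))|K)\}.$$

**Definition 1.2.** The *efficient point multifunction* of $F:P\rightrightarrows Y$ is $\mathcal F(p)=E(F(p)|K)$.

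Thus $\mathcal F=\mathcal S$ when $X=Y$, $C=F$ and every $f_p$ is the identity.

Bednarczuk [1, 2, 3] obtained the lower semicontinuity of $\mathcal F$ at $p_0$ in two ways. One uses a containment property. The other uses a domination property together with

$$\mathcal F(p_0)\subset \operatorname{cl}E_1(F(p_0)|K),\tag{1.2}$$

where $E_1$ denotes the set of strictly efficient points. Chuong, Yao and Yen [6] localized both properties, and kept (1.2) in their Theorems 4.9 and 5.2.

Convex sets were studied by Lucchetti and Miglierina [13] in finite dimensions and by Miglierina and Molho [14] in normed spaces. Hu [10] treated star-shaped sets. Xiang and Zhou [16] characterized the lower semicontinuity of $\mathcal S$ for continuous objectives on a fixed compact set. Apart from results of containment type, the infinite-dimensional criteria for $\mathcal F$ known to us rest on strict efficiency, or on compactness or proper efficiency assumptions that imply it. See [7] for the limitations of density theorems for properly efficient points.

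We show that for convex problems the decisive condition is a different one. Strict efficiency concerns the feasible points that nearly attain one goal. Our condition concerns continuous choices of such points over a compact set of goals.

After the preliminaries of Sect. 2, we prove in Sect. 3 that this condition is sufficient, under the continuity, weak compactness and positivity assumptions stated there. Sect. 4 shows that it is necessary when $\dim X=\infty$ and the objective may also be perturbed. Sect. 5 determines the cones in separable uniformly convex Banach spaces for which it improves on (1.2). They include the natural cone of $H^1(0,1)$. Unlike [6], we need convexity; Example 5.3 shows that domination cannot replace it.

## 2 Preliminaries

The closed unit ball of any space is denoted by $B$, and $X\times Y$ carries the maximum norm. Let $K^+=\{h\in Y^*\mid h\ge0\text{ on }K\}$. Since $K$ is closed and pointed, $K^+$ separates the points of $Y$. We shall use the assumption

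(H) there is $\ell\in Y^*$ with $\ell(k)>0$ for all $k\in K\setminus\{0\}$.

It holds whenever $Y$ is separable. Indeed, countably many sets $\{h_j>0\}$ with $h_j\in K^+\cap B$ then cover $K\setminus\{0\}$, and one can take $\ell=\sum2^{-j}h_j$.

**Definition 2.1.** A multifunction $F$ from $P$ to a normed space is said to be, at $p_0$,

(i) *lower semicontinuous* (lsc) if $\operatorname{dist}(y,F(p))\to0$ as $p\to p_0$, for each $y\in F(p_0)$;

(ii) *Hausdorff upper semicontinuous* (H-usc) if for each $\delta>0$ one has $F(p)\subset F(p_0)+\delta B$ for $p$ near $p_0$;

(iii) *boundedly H-usc* if for all $r,\delta>0$ one has $F(p)\cap rB\subset F(p_0)+\delta B$ for $p$ near $p_0$.

For $F:P\rightrightarrows Y$ we consider three assumptions at $p_0$. The first two are equivalent to those with the same names in [6].

$(A_1)$ $F$ is H-usc and lsc.

$(A_2)$ $F$ is H-usc and $F+K$ is lsc.

$(A_3)$ $F$ is boundedly H-usc and lsc.

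Attouch–Wets continuity implies $(A_3)$. For (1.1) we use the epigraph and the set of attainable goals,
$$G(p)=\{(x,y)\mid x\in C(p),\ f_p(x)\le y\},\qquad R(p)=f_p(C(p))+K,$$
and the following assumptions at $p_0$.

$(B_1)$ $G$ is H-usc and lsc.

$(B_2)$ $G$ is H-usc and $R$ is lsc.

$(B_3)$ $G$ is boundedly H-usc and lsc.

Clearly $(B_1)$ implies the other two. For the identity objective, $G(p)=\{(y,y+k)\mid y\in F(p),\,k\in K\}$, so $(A_i)$ implies $(B_i)$.

**Definition 2.2.** Problem (1.1) is *convex* at $p$ if $G(p)$ is convex. It is *admissible* at $p$ if, in addition, $f_p$ is continuous and $C(p)$ is *boundedly weakly compact*, that is, its intersections with closed balls are weakly compact.

Every closed convex subset of a reflexive space is boundedly weakly compact.

**Definition 2.3** (see [2]). A point $y_0\in A$ is *strictly efficient*, written $y_0\in E_1(A|K)$, if for each $\varepsilon>0$ there is $\eta>0$ such that
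$$A\cap(y_0-K+\eta B)\subset y_0+\varepsilon B.$$

The cone $K$ is *normal* if there is $\nu\ge1$ such that $0\le k\le k'$ implies $\|k\|\le\nu\|k'\|$. Two classical results are needed in Sect. 5.

**Proposition 2.4** (Lebesgue's covering theorem, see [11]). *If finitely many relatively open sets cover an $m$-dimensional cube and none of them meets two opposite faces, then some point belongs to at least $m+1$ of them.*

**Proposition 2.5** (see [4] and [9, 12]). *In a uniformly convex Banach space, every weakly null sequence of unit vectors has a subsequence $(u_n)$ such that, for some $M>0$ and $q>1$,*
$$\Big\|\sum\lambda_nu_n\Big\|\le M\Big(\sum|\lambda_n|^q\Big)^{1/q}\tag{2.1}$$
*for all finitely supported scalar sequences $(\lambda_n)$.*

## 3 Unavoidable Solutions and the Lower Semicontinuity

The following notion depends only on the unperturbed problem.

**Definition 3.1.** Let $Q\subset R(p_0)$ be nonempty and compact, and let $\eta>0$. An *$\eta$-selection on $Q$* is a continuous map $\varphi:Q\to C(p_0)$ with
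$$f_{p_0}(\varphi(y))\in y-K+\eta B\quad\forall y\in Q.$$
A point $x_0\in X$ is *unavoidable* if for each $\varepsilon>0$ there are $Q$ and $\eta$ such that every $\eta$-selection on $Q$ takes a value in $x_0+\varepsilon B$.

The unavoidable points of a set $A\subset Y$ are those of the problem with constraint set $A$ and the identity objective.

The set of unavoidable points is closed. A strictly efficient point $y_0$ of $A$ is unavoidable, with $Q=\{y_0\}$. Hence (1.2) implies that all points of $\mathcal F(p_0)$ are unavoidable.

**Theorem 3.2.** *Assume* (H). *Let* (1.1) *be convex at $p_0$ and admissible at all $p\ne p_0$ near $p_0$, and let $(B_2)$ or $(B_3)$ hold. Then every unavoidable $x_0\in\mathcal S(p_0)$ satisfies*
$$\operatorname{dist}(x_0,\mathcal S(p))\to0\quad\text{as }p\to p_0.\tag{3.1}$$
*In particular, if all points of $\mathcal S(p_0)$ are unavoidable, then $\mathcal S$ is lsc at $p_0$.*

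The proof combines scalarization, as in connectedness theorems for efficient sets [15], with an approximate selection in the manner of Cellina [5].

*Proof.* Fix $\varepsilon>0$ and take $Q,\eta$ from Def. 3.1. Put $\delta=\min\{\varepsilon,\eta\}/6$ and choose a finite set $S\subset Q$ with $Q\subset S+\delta B$. The function $\rho(y)=\operatorname{dist}(y,-K)$ is convex, nondecreasing and 1-Lipschitz.

For every $p\neq p_0$ sufficiently near $p_0$ there are $r>2\varepsilon$ and points $x_s\in D:=C(p)\cap(x_0+rB)$, $s\in S$, such that
$$\rho(f_p(x_s)-s)\le\delta\quad\forall s\in S,\tag{3.2}$$
$$G(p)\cap\big(D\times(Q+4\delta B)\big)\subset G(p_0)+\delta B.\tag{3.3}$$
Under $(B_2)$, the lower semicontinuity of $R$ provides the $x_s$. We then choose $r$, depending on $p$, so that they lie in $D$; inclusion (3.3) holds whatever $r$ is. Under $(B_3)$, we first choose $(\xi_s,s)\in G(p_0)$ and put $r=3\varepsilon+\max_s\|\xi_s-x_0\|$. Then (3.2) follows from the lower semicontinuity of $G$, and (3.3) from its bounded H-upper semicontinuity.

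Fix such a $p$ at which the problem is admissible, and let $U=x_0+2\varepsilon B$. It suffices to prove that $\mathcal S(p)\cap U\ne\emptyset$. Suppose the contrary.

The set $D$ is convex and weakly compact. Continuous convex functions on $D$ are weakly lower semicontinuous and so attain their minima. Let $\mu=\min_D\ell\circ f_p$, and choose $\theta>0$ with $\theta(\ell(f_p(x_s))-\mu)\le\delta$ for all $s\in S$. For $y\in Q$ define
$$g_y(x)=\rho(f_p(x)-y)+\theta\big(\ell(f_p(x))-\mu\big),\qquad m(y)=\min_Dg_y.$$
The function $g_y(x)$ is convex and continuous in $x$, and 1-Lipschitz in $y$. By (3.2), $m(y)\le3\delta$.

No point $x\in D\cap U$ minimizes $g_y$ on $D$. Indeed, $x\notin\mathcal S(p)$, so $f_p(x')=f_p(x)-k$ for some $x'\in C(p)$ and $k\in K\setminus\{0\}$. For small $t>0$, the point $x_t=x+t(x'-x)$ lies in $D$ and $f_p(x_t)\le f_p(x)-tk$. Hence $g_y(x_t)<g_y(x)$.

If $D\cap U\ne\emptyset$, it follows that $y\mapsto\min_{D\cap U}g_y-m(y)$ is a positive continuous function on $Q$. In either case there is $\gamma\in(0,\delta]$ such that
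$$g_y(x)\ge m(y)+\gamma\quad\forall y\in Q,\ \forall x\in D\cap U.\tag{3.4}$$

Cover $Q$ by finitely many open balls of radius $\gamma/3$ with centers $y_i\in Q$, and let $(\lambda_i)$ be a subordinate partition of unity. Let $x_i$ minimize $g_{y_i}$ on $D$, and put $\psi(y)=\sum\lambda_i(y)x_i$. Then
$$g_y(\psi(y))\le\sum\lambda_i(y)g_y(x_i)\le m(y)+2\gamma/3.$$
By (3.4), $\psi(y)\notin U$ for all $y\in Q$.

Since $\rho(f_p(x_i)-y_i)\le m(y_i)\le3\delta$, there is $y_i'\in y_i+4\delta B$ with $(x_i,y_i')\in G(p)$. By (3.3) there is $(a_i,b_i)\in G(p_0)$ within distance $\delta$ of $(x_i,y_i')$. Put
$$\varphi(y)=\sum\lambda_i(y)a_i,\qquad b(y)=\sum\lambda_i(y)b_i.$$
By convexity $(\varphi(y),b(y))\in G(p_0)$, and $\|b(y)-y\|\le6\delta\le\eta$. Thus $\varphi$ is an $\eta$-selection on $Q$. But $\|\varphi(y)-x_0\|>2\varepsilon-\delta>\varepsilon$ for all $y\in Q$, contrary to the choice of $Q$ and $\eta$. □

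**Corollary 3.3.** *Assume* (H). *Let $F:P\rightrightarrows Y$ have nonempty convex values that are boundedly weakly compact for $p\ne p_0$, and let $(A_2)$ or $(A_3)$ hold. If every efficient point of $F(p_0)$ is unavoidable, then $\mathcal F$ is lsc at $p_0$.*

*Proof.* Apply Theorem 3.2 to the identity objective. □

The result to be compared with this corollary is the following.

**Theorem 3.4** (see [6, Theorems 4.9 and 5.2]). *Let $F$ take values in a Hausdorff topological vector space and satisfy $(A_2)$ and* (1.2). *Suppose that either $F$ has the $K$-local domination property uniformly around $p_0$, or the space is locally compact and $F$ is uniformly locally closed around $p_0$. Then $\mathcal F$ is lsc at $p_0$.*

For closed convex values in a separable reflexive space, Corollary 3.3 dispenses with both alternatives in Theorem 3.4 and replaces (1.2) by unavoidability. Weak compactness cannot simply be omitted.

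**Example 3.5.** Let $Y=c_0$ with its natural cone, $P=[0,1]$ and $F(p)=pB$. Then (H) and $(A_1)$ hold at $p_0=0$, and $0$ is strictly efficient in $F(0)$. For $p>0$, every element of $pB$ has a coordinate that can be decreased within $pB$. Hence $\mathcal F(p)=\emptyset$.

## 4 Linear Perturbations and the Necessity of Unavoidability

Call (1.1) *simplicial* at $p$ if $C(p)$ is a finite-dimensional simplex and $f_p$ is affine. Simplicial problems are admissible. They already suffice to destroy every solution that is not unavoidable.

**Theorem 4.1.** *Assume* (H) *and $\dim X=\infty$. Fix a convex problem and an efficient solution $x_0$ of it. Consider all families* (1.1), *over all parameter spaces, that coincide with this problem at $p_0$. The following are equivalent:*

(i) *$x_0$ is unavoidable;*

(ii) (3.1) *holds for every family that is admissible at all $p\ne p_0$ and satisfies $(B_2)$ or $(B_3)$;*

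(iii) (3.1) *holds for every family that is simplicial at all $p\ne p_0$ and satisfies $(B_1)$.*

The construction below uses the lifting to a paraboloid known from Delaunay triangulations [8].

*Proof.* By Theorem 3.2, (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Then there is $\varepsilon>0$ such that, for all $Q$ and $\eta$, some $\eta$-selection on $Q$ misses $x_0+\varepsilon B$.

Let $S=\{(x_i,y_i)\}$ be a nonempty finite subset of $G(p_0)$, and let $\delta>0$. We construct a simplicial problem that has no efficient solution in $x_0+\frac\varepsilon2B$ and whose epigraph $G'$ satisfies
$$G'\subset G(p_0)+\delta B,\qquad S\subset G'+\delta B.\tag{4.1}$$

The polytope $Q=\operatorname{conv}\{y_i\}$ lies in $R(p_0)$. Let $\varphi$ be a $\delta$-selection on $Q$ that misses $x_0+\varepsilon B$. Choose a Euclidean norm $|\cdot|$ on the span of $Q$ with $|y|<1$ on $Q$. Since $\varphi$ is bounded and uniformly continuous, there is $L>0$ such that
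$$\|\varphi(v)-\varphi(y)\|\le\varepsilon/8+L|v-y|^2\quad\forall v,y\in Q.\tag{4.2}$$
Take $\tau>0$ with $L\tau^2\le\varepsilon/8$. Let $N$ be the vertex set of a triangulation of $Q$ whose simplices have $|\cdot|$-diameter at most $\tau$.

Since $\dim X=\infty$, we can choose an affinely independent family consisting of points $\xi_v$ ($v\in N$) and $\zeta_i$ with
$$\|\xi_v-\varphi(v)\|\le\min\{\delta,\varepsilon/4\},\qquad\|\zeta_i-x_i\|\le\delta.$$
Let $C'$ be their convex hull. Fix a unit vector $e\in K$, and define an affine map $f'$ on $C'$ by
$$f'(\xi_v)=v+\delta|v|^2e,\qquad f'(\zeta_i)=y_i+\delta e.$$
The pairs $(\xi_v,f'(\xi_v))$ and $(\zeta_i,f'(\zeta_i))$ lie in $G(p_0)+\delta B$. This set is convex and stable under addition of $\{0\}\times K$, which gives the first inclusion in (4.1). The second is immediate.

Let $x=\sum\lambda_v\xi_v+\sum\mu_i\zeta_i$ be an efficient solution, written in barycentric coordinates. With $y=\sum\lambda_vv+\sum\mu_iy_i\in Q$ we have
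$$f'(x)=y+\delta\Big(\sum\lambda_v|v|^2+\sum\mu_i\Big)e.$$
By efficiency, $(\lambda,\mu)$ minimizes the expression in parentheses among all convex representations of this same $y$.

If some $\mu_i$ were positive, replacing $y_i$ by a convex combination of points of $N$ would lower that expression, because $|v|<1$. Hence $\mu=0$. Now $\sum\lambda_v|v|^2=|y|^2+\sum\lambda_v|v-y|^2$. Comparison with the representation of $y$ in a simplex of the triangulation gives $\sum\lambda_v|v-y|^2\le\tau^2$. By (4.2),
$$\|x-\varphi(y)\|\le\varepsilon/4+\varepsilon/8+L\tau^2\le\varepsilon/2.$$
Therefore $\|x-x_0\|>\varepsilon/2$, as required.

Finally, direct the pairs $(S,\delta)$ by increasing $S$ and decreasing $\delta$. Let $P$ consist of these pairs, taken as isolated points, and of $p_0$. The basic neighborhoods of $p_0$ are the tails of the directed set together with $p_0$. Assign to each pair the problem just constructed. By (4.1) this family satisfies $(B_1)$, while (3.1) fails. So (iii) fails. □

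The construction changes the objective as well as the constraint set. We do not know whether unavoidability remains necessary if the objective is required to stay equal to the identity.

## 5 Non-normal Cones and the Lower Semicontinuity

We now determine when the hypothesis of Corollary 3.3 is strictly weaker than (1.2).

**Theorem 5.1.** *Let $Y$ be a separable uniformly convex Banach space.*

(a) *If $K$ is not normal, there is a bounded closed convex set $A\subset Y$ such that $E(A|K)\neq\emptyset$, $E_1(A|K)=\emptyset$, and every efficient point of $A$ is unavoidable. Consequently, $\mathcal F$ is lsc at $p_0$ for every $F$ with nonempty closed convex values and $F(p_0)=A$ that satisfies $(A_2)$ or $(A_3)$.*

(b) *If $K$ is normal and $A\subset Y$ is nonempty, bounded, closed and convex, then all efficient points of $A$ are unavoidable if and only if $E(A|K)\subset\operatorname{cl}E_1(A|K)$.*

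*Proof.* The space $Y$ is reflexive and (H) holds.

(a) *Construction.* Since $K$ is not normal, there are $0\le u_n\le v_n$ with $\|u_n\|=1$ and $v_n\to0$. Every weak cluster point of $(u_n)$ lies in $K\cap(-K)$, so $(u_n)$ is weakly null. Passing to a subsequence, we may assume (2.1).

Choose unit vectors $w_j$ with dense linear span in $Y$ and with $w_1\in K$. Define $J:\ell_2\to Y$ by $Jz=\sum_j2^{-j}z(j)w_j$. This operator is compact, $\|J\|\le1$, and $J^*$ is injective. Let $(z_n)$ be a sequence in the unit ball of $\ell_2$ all of whose tails are dense in that ball. Put
$$A_0=J(B),\qquad a_n=Jz_n+u_n,\qquad A=\operatorname{cl\,conv}\{a_n\mid n\ge1\}.$$
The set $A_0$ is compact and convex, so $A_0+K$ is closed and convex. If $n_j\to\infty$ and $z_{n_j}\to z$, then $a_{n_j}\to Jz$ weakly. Hence
$$A_0\subset A\subset A_0+K,\tag{5.1}$$
and so $E(A|K)\subset A_0$. Minimizers of $\ell$ on $A$ exist and are efficient.

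Fix $y_0=Jz_0\in E(A|K)$, where $\|z_0\|\le1$. Choose $n_j\to\infty$ with $z_{n_j}\to z_0$. Then
$$\|a_{n_j}-y_0\|\to1,\qquad a_{n_j}\le Jz_{n_j}+v_{n_j}\to y_0.\tag{5.2}$$
So $y_0$ is not strictly efficient, and $E_1(A|K)=\emptyset$. It remains to show that $y_0$ is unavoidable.

*Support points.* For $h\in K^+\setminus\{0\}$ put $z_h=-J^*h/\|J^*h\|$. For $\|z\|\le1$,
$$h(Jz)-h(Jz_h)=\|J^*h\|\big(1-\langle z,z_h\rangle\big)\ge\tfrac12\|J^*h\|\,\|z-z_h\|^2.\tag{5.3}$$
Let $e=w_1/2$, so that $h(e)\le\|J^*h\|$. For $t>0$, the closed convex set $y_0-te-K$ misses the compact convex set $A_0$. Separation gives $h\in K^+\setminus\{0\}$ with $h(y_0)-th(e)\le h(Jz_h)$. By (5.3), $\|z_0-z_h\|^2\le2t$. Thus $z_0$ is a limit of points $z_h$.

*Choice of $Q$ and $\eta$.* Let $\varepsilon>0$. Choose $h\in K^+\setminus\{0\}$ with $\|z_h-z_0\|<\varepsilon/3$, and an integer $m\ge1$ with $Mm^{1/q-1}\le\varepsilon/3$.

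The space $Y$ is infinite-dimensional and $K^+$ separates its points. Hence there are $h_1,\dots,h_m\in K^+$ such that $h,h_1,\dots,h_m$ are linearly independent. For $s$ in the cube $T=[0,\sigma]^m$ put
$$h^s=h+\sum s_ih_i,\qquad \zeta(s)=z_{h^s}.$$
We take $\sigma>0$ so small that $\|\zeta(s)-z_0\|\le\varepsilon/3$ on $T$.

The map $\zeta$ is continuous. It is injective, since $J^*$ is injective and distinct $h^s$ are not proportional. So there is $d>0$ such that the images under $\zeta$ of any two opposite faces of $T$ are at distance at least $d$. Put
$$Q=J\zeta(T)\subset A,\qquad L=4\max_{s\in T}\frac{\|h^s\|}{\|J^*h^s\|},$$
and choose $\eta>0$ with
$$2\sqrt{mL\eta}<d,\qquad\eta+\sqrt{L\eta}\le\varepsilon/3.\tag{5.4}$$

*The covering argument.* Let $\varphi$ be an $\eta$-selection on $Q$. By a partition of unity there are continuous functions $\lambda_n\ge0$ on $T$, all but finitely many identically zero, such that $\sum\lambda_n=1$ and
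$$\Big\|\varphi(J\zeta(s))-\sum\lambda_n(s)a_n\Big\|\le\eta\quad\forall s\in T.$$
Then $\sum\lambda_n(s)a_n\in J\zeta(s)-K+2\eta B$. Apply $h^s$ and use $h^s(u_n)\ge0$ and (5.3) to get
$$\sum\lambda_n(s)\|z_n-\zeta(s)\|^2\le L\eta\quad\forall s\in T.\tag{5.5}$$

Consider the relatively open sets $O_n=\{s\in T\mid\lambda_n(s)>1/m\}$. Each point of $T$ lies in fewer than $m$ of them. By (5.5), $\|z_n-\zeta(s)\|\le\sqrt{mL\eta}$ on $O_n$. By (5.4), therefore, no $O_n$ meets two opposite faces. Proposition 2.4 shows that these sets do not cover $T$.

Take $s\in T$ with $\lambda_n(s)\le1/m$ for all $n$. From (2.1) and (5.5),
$$\Big\|\sum\lambda_n(s)u_n\Big\|\le Mm^{1/q-1}\le\frac\varepsilon3,\qquad\Big\|\sum\lambda_n(s)Jz_n-J\zeta(s)\Big\|\le\sqrt{L\eta}.$$
Consequently
$$\|\varphi(J\zeta(s))-y_0\|\le\eta+\varepsilon/3+\sqrt{L\eta}+\varepsilon/3\le\varepsilon.$$
So $y_0$ is unavoidable. The last assertion of (a) follows from Corollary 3.3.

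(b) The "if" part was noted after Def. 3.1. For the converse, let $\nu$ be a normality constant of $K$.

Every bounded decreasing sequence $(y_n)$ converges in norm. Indeed, a weak cluster point $y$ satisfies $y\le y_n$ for all $n$. By Mazur's theorem there are convex combinations of the vectors $y_n-y$ with arbitrarily small norm. Each of them majorizes all sufficiently late $y_n-y$, so normality gives $y_n\to y$.

For $a\in A$ put
$$\omega(a)=\inf_{\tau>0}\ \sup\{\|k\|\mid k\in K,\ \operatorname{dist}(a-k,A)<\tau\}.$$
The function $\omega$ is upper semicontinuous, and its zero set is $E_1(A|K)$. For $a,a'\in A$ with $a'\le a$, the definition and normality give
$$\|a-a'\|\le\omega(a),\qquad\omega(a')\le\nu\,\omega(a).\tag{5.6}$$

*Claim. If $y_0\in A$ is unavoidable, then $\omega$ has infimum $0$ on $A\cap(y_0+3\varepsilon B)$ for each $\varepsilon>0$.*

Suppose instead that $\omega>r>0$ on this set. Let $Q\subset A+K$ be nonempty and compact, and let $0<\eta<\varepsilon$. We construct a $2\eta$-selection on $Q$ that misses $y_0+\varepsilon B$, which contradicts unavoidability. Put
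$$A_\eta=\{y\mid\operatorname{dist}(y,A)<\eta\},\qquad N=\big(\operatorname{cl}A_\eta\cap(y_0+2\varepsilon B)\big)+K.$$
The set $N$ is closed, as the sum of a weakly compact set and a weakly closed set. We first check that
$$\forall y\in A_\eta\cap N\ \ \exists k\in K:\quad y-k\in A_\eta,\quad\|k\|\ge r/(2\nu).\tag{5.7}$$
Take $y'\le y$ in $\operatorname{cl}A_\eta\cap(y_0+2\varepsilon B)$, and $a\in A$ with $\|a-y'\|\le\eta$. Let $\tau=\eta-\operatorname{dist}(y,A)>0$. Since $\omega(a)>r$, there is $k'\in K$ with $\|k'\|>r$ and $\operatorname{dist}(y'-k',A)<\eta+\tau$. The midpoint of $y$ and $y'-k'$ then lies in $A_\eta$. So $k=(y-y'+k')/2$, which majorizes $k'/2$, satisfies (5.7).

A partition of unity on $Q$ gives a polytope $\Sigma\subset A$ and a continuous map $\pi:Q\to\Sigma$ with $\pi(y)\in y-K+\eta B$. Let $m=\dim\Sigma$. We define continuous maps $\psi_n:\Sigma\to A_\eta$ inductively, starting from the inclusion $\psi_0$, and put $\Sigma_n=\psi_n^{-1}(N)$.

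By (5.7), $\Sigma$ has a finite open cover $(O_i)$ and vectors $k_i\in K$ with the following properties: $\psi_n(O_i)-k_i\subset A_\eta$, and $\|k_i\|\ge r/(2\nu)$ whenever $O_i$ meets $\Sigma_n$. (On $\Sigma\setminus\Sigma_n$ use the vector $0$.) After refining the cover, we may assume that each point lies in at most $m+1$ of the $O_i$. With a subordinate partition of unity $(\lambda_i)$, set
$$\psi_{n+1}=\psi_n-\sum\lambda_ik_i.$$
Then $\psi_{n+1}$ maps into $A_\eta$ and $\psi_{n+1}\le\psi_n$. Since $N+K=N$, we have $\Sigma_{n+1}\subset\Sigma_n$. At each point some $\lambda_i$ is at least $1/(m+1)$, so normality gives
$$\|\psi_n(s)-\psi_{n+1}(s)\|\ge\frac r{2\nu^2(m+1)}\quad\forall s\in\Sigma_n.$$

A point common to all the $\Sigma_n$ would thus yield a bounded decreasing sequence that does not converge. By compactness, some $\Sigma_n$ is empty. The corresponding $\psi_n$ misses $y_0+2\varepsilon B$. The metric projection $\Pi$ onto $A$ is continuous because $Y$ is uniformly convex. Hence $\Pi\circ\psi_n\circ\pi$ is the required $2\eta$-selection, and the claim is proved.

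Now suppose that all efficient points of $A$ are unavoidable. Every $a\in A$ majorizes an efficient point, namely a minimizer of $\ell$ on $A\cap(a-K)$. By the claim and (5.6), each relatively open set $\{a\in\operatorname{cl}E(A|K)\mid\omega(a)<1/n\}$ is dense in $\operatorname{cl}E(A|K)$. By Baire's theorem their intersection is dense. This intersection consists of strictly efficient points. □

The next example lies outside the scope of all four main theorems of [6].

**Example 5.2.** Let $Y=H^1(0,1)$ and let $K$ be the cone of nonnegative functions. It has nonempty interior. It is not normal, since $0\le(1+\sin nt)/n\le2/n$ while the norm of the middle term does not tend to $0$.

Let $A$ be the set constructed in Theorem 5.1(a). Let $F$ be any multifunction with nonempty closed convex values that satisfies $(A_1)$ and $F(p_0)=A$. Then $\mathcal F$ is lsc at $p_0$. Theorems 4.9 and 5.2 of [6] do not apply, because $E_1(A|K)=\emptyset$. Theorem 4.3 of [6] requires a normal cone.

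The local containment property required in [6, Theorem 3.2] also fails. To see this, take $y_0$ and $n_j$ as in (5.2), fix a small $t>0$, and put
$$y_j=(1-t)y_0+ta_{n_j}\in A.$$
Then $\|y_j-y_0\|\to t$ and $y_j\to y_0$ weakly. Since $E(A|K)$ lies in the compact set $A_0$, it follows that $\liminf_j\operatorname{dist}(y_j,E(A|K))\ge t/2$.

For sufficiently small $t$, local containment would therefore give $\sigma>0$ such that $y_j+\sigma B\subset E(A|K)+K$ for large $j$. By (5.2), $y_j$ is majorized by a sequence tending to $y_0$. Hence $y_0+\frac\sigma2B\subset A+K$, which contradicts the efficiency of $y_0$.

Finally, convexity of the perturbed sets in Corollary 3.3 cannot be replaced by compactness and domination.

**Example 5.3.** Keep the set $A$ of Example 5.2 and fix $y_0\in E(A|K)$. Given $d\in A$, use (5.1) to choose $z\in B$ with $Jz\le d$, and take $n_j\to\infty$ with $z_{n_j}\to z$. The points $Jz+u_{n_j}-v_{n_j}$ are majorized by $d$, and their distance to $A$ tends to $0$. They converge weakly to $Jz$, while their distance to $Jz$ tends to $1$. Hence only finitely many of them lie in $y_0+\frac14B$.

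Let $(d_i)$ be dense in $A$. By the above, there are $d_{i,n}\le d_i$ with $\operatorname{dist}(d_{i,n},A)<1/n$ and $\|d_{i,n}-y_0\|>1/4$. On $P=\{0\}\cup\{1/n\mid n\ge1\}$ define
$$F(0)=A,\qquad F(1/n)=\{d_i,\ d_{i,n}\mid 1\le i\le n\}.$$
Then $(A_1)$ holds at $0$, every value of $F$ has the domination property, and every efficient point of $F(0)$ is unavoidable. Nevertheless, $\mathcal F(1/n)$ misses $y_0+\frac14B$ for all $n$. So $\mathcal F$ is not lsc at $0$.
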